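\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact ergodic rates of Davis--Yin splitting for general step sizes and relaxations, and an optimal two-operator method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst-case ergodic primal--dual gap of both variants of relaxed Davis--Yin splitting (DYS), for every iteration count $K$, step size $\alpha$ and relaxation $0<\lambda\le 2-\alpha L/2$. The formulas remain valid with a linear operator in the objective, and the parameter region is sharp. Without relaxation, the original variant has exact rate $1/(K+1-\alpha L)$ for all $\alpha L\le2$. The case $\alpha L=1$ proves a conjecture of Nguyen, Suh, Jiang and Ma. For $K\ge2$ the conjectured constant is approached in dimension two but attained by no instance. For problems without a smooth term, we give a modified Peaceman--Rachford method that lowers the Douglas--Rachford rate $1/(K+1)$ to $1/(4K-2)$. No deterministic method with the same number of proximal evaluations has a smaller constant.
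\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:prob}
\underset{x\in\R^n}{\text{minimize}}\quad f(x)+g(Ax)+h(x),
\end{equation}
in which $f$ and $g$ are closed convex proper (CCP), $h$ is convex with $L$-Lipschitz gradient, and $A\in\R^{m\times n}$. For $A=\Id$, Davis--Yin splitting (DYS) \cite{DY} with step size $\alpha>0$ and relaxation $\lambda>0$ iterates
\[
w^k=\prox_{\alpha g}(y^{k-1}),\quad
x^k=\prox_{\alpha f}\big(2w^k-y^{k-1}-\alpha\nabla h(w^k)\big),\quad
y^k=y^{k-1}+\lambda(x^k-w^k).
\]
Douglas--Rachford splitting (DRS) is the case $h=0$. Following \cite{NSJM}, we call this iteration DYS-$gf$, and we call the one that evaluates $f$ first DYS-$fg$.

Nguyen, Suh, Jiang and Ma \cite{NSJM} studied the best constant $R$ in the bound
\begin{equation}\label{eq:rate}
\cL(\bar x,u)-\cL(x,\bar u)\le R\cdot D(x,u)\qquad\text{for all }x\in\dom f,\ u\in\dom g^*.
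\end{equation}
Here $\cL$ is the Lagrangian, $(\bar x,\bar u)$ averages the first $K$ primal and dual iterates, and $D(x,u)=\alpha^{-1}\|x^0-x\|^2+\alpha\|u^0-u\|^2$. For $\lambda=1$ they proved $R=1/(K+1)$ for DRS, and for DYS-$fg$ at $\alpha=1/L$. For DYS-$gf$ at $\alpha=1/L$ they proved $(K^2-K+1)/K^3\le R\le1/K$ and conjectured $R=1/K$. They left other step sizes and general $A$ open.

\paragraph{Contributions.}
Throughout, we write
\[
\ell=\alpha L,\qquad N=\lambda(K-1)+2.
\]
\begin{itemize}
\item For $0<\lambda\le2-\ell/2$, the exact rates of the two variants are
\begin{equation}\label{eq:main}
R_{gf}=\frac1{N-\ell},\qquad
R_{fg}=\max\left\{\frac1N,\ \frac{1+(1-\ell)^2}{2(N-\ell)}\right\}
\end{equation}
if $\ell<N$, and both are $+\infty$ otherwise. The same bounds hold for PDDY and PD3O, the extensions of DYS to general $A$. Taking $\lambda=1$ and $\ell\in\{0,1\}$ recovers the rates of \cite{NSJM} and proves the conjecture.

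\item The region $\lambda\le2-\ell/2$ is sharp. Outside it, both formulas fail for every $K\ge2$ with $\ell<N$. For $\ell\le3$, the boundary value $\lambda=2-\ell/2$ is an optimal constant relaxation for DYS-$gf$.

\item For $h=0$ and $A=\Id$, the best constant in \eqref{eq:rate} over all deterministic methods with $2K$ proximal evaluations is exactly $1/(4K-2)$. An explicit method attains it, which improves on DRS by a factor tending to four.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:bg} fixes notation and reviews earlier results. Section~\ref{sec:dys} proves \eqref{eq:main}, and Section~\ref{sec:sharp} shows that its parameter region is sharp. Section~\ref{sec:opt} presents the optimal two-operator method, and Section~\ref{sec:con} concludes.

\section{Background material and prior work}\label{sec:bg}

\subsection{Basic concepts and notation}

The facts below can be found in \cite{BC}. For CCP $F$, we have $z=\prox_F(t)$ if and only if $t-z\in\partial F(z)$. The Moreau identity reads $\prox_{\gamma F}(t)+\gamma\prox_{F^*/\gamma}(t/\gamma)=t$. If $h$ is convex and $\kappa$-smooth with $\kappa>0$, then
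\begin{equation}\label{eq:smooth}
h(z')-h(z)-\ip{\nabla h(z)}{z'-z}-\tfrac1{2\kappa}\|\nabla h(z')-\nabla h(z)\|^2\ge0,
\end{equation}
and the function
\[
\varphi_\kappa:=h^*-\tfrac1{2\kappa}\|\cdot\|^2
\]
is convex. If also $h(0)=0$ and $\nabla h(0)=0$, then $h\le\frac\kappa2\|\cdot\|^2$, so $\varphi_\kappa\ge0$.

The indicator function of a set $C$ is $\delta_C$. The Lagrangian of \eqref{eq:prob} is
\[
\cL(x,u)=f(x)+h(x)+\ip{Ax}{u}-g^*(u).
\]
For a sequence $z^1,\dots,z^K$ we write
\[
\bar z=\E z^k=\frac1K\sum_{k=1}^Kz^k,\qquad \Var(z)=\E\|z^k-\bar z\|^2.
\]

\subsection{Davis--Yin splitting algorithms}

Let $\sigma>0$ be a dual step size with $\alpha\sigma\|A\|^2\le1$. Both variants start from a pair $(x^0,u^0)$. They maintain an auxiliary sequence given by $s^0=u^0$ and $s^k=s^{k-1}+\lambda(u^k-s^{k-1})$.

\paragraph{DYS-$gf$.} Set $y^0=x^0+\alpha A^Tu^0$, and for $k\ge1$,
\begin{equation}\label{eq:gf}\tag{DYS-$gf$}
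\begin{aligned}
u^k&=\prox_{\sigma g^*}\big(s^{k-1}+\sigma A(y^{k-1}-\alpha A^Ts^{k-1})\big),\\
w^k&=y^{k-1}-\alpha A^Tu^k,\\
x^k&=\prox_{\alpha f}\big(2w^k-y^{k-1}-\alpha\nabla h(w^k)\big),\\
y^k&=y^{k-1}+\lambda(x^k-w^k).
\end{aligned}
\end{equation}

\paragraph{DYS-$fg$.} Set $y^0=x^0-\alpha\nabla h(x^0)-\alpha A^Tu^0$, and for $k\ge1$,
\begin{equation}\label{eq:fg}\tag{DYS-$fg$}
\begin{aligned}
x^k&=\prox_{\alpha f}(y^{k-1}),\\
u^k&=\prox_{\sigma g^*}\big(s^{k-1}+\sigma A(2x^k-y^{k-1}-\alpha\nabla h(x^k)-\alpha A^Ts^{k-1})\big),\\
w^k&=2x^k-y^{k-1}-\alpha\nabla h(x^k)-\alpha A^Tu^k,\\
y^k&=y^{k-1}+\lambda(w^k-x^k).
\end{aligned}
\end{equation}

These are the relaxed forms of PDDY \cite{SCMR} and PD3O \cite{Yan}. For $A=\Id$ and $\sigma=1/\alpha$, the sequence $s^k$ drops out and they are the two orders of DYS. If also $\lambda=1$, they are the iterations of \cite{NSJM}, with the same initialization.

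\paragraph{Known results.}
Arag\'on-Artacho and Torregrosa-Bel\'en \cite{AT} proved convergence of the DYS iterates for $\ell<4$ and $\lambda<2-\ell/2$. Gap bounds of order $1/K$ appear in \cite{SCMR,Yan}, and Dai and Yan \cite{DaiYan} obtained such bounds for $\lambda=1$ and all $\ell<2$. When $\ell>1$, their bounds contain an extra distance to a saddle point. For PD3O its coefficient is $2(\ell-1)/(2-\ell)$, which diverges as $\ell\to2$. The bounds \eqref{eq:main} have no such term. On the other hand, the PDDY result of \cite{DaiYan} allows some $\alpha\sigma\|A\|^2>1$, which we do not treat.

Besides \cite{NSJM}, the closest exact result is that of Gu and Yang \cite{GY}. They found the ergodic constant $1/(2N)$ for the relaxed proximal point method for variational inequalities. The quantity $N$, and in essence the case $\ell=0$, $\lambda<2$ of our upper bounds, are due to them. Liu and Hu \cite{LH} found exact rates in a different setting, the last-iterate objective error of DRS with one smooth function.

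\subsection{The performance measure}\label{sec:measure}

For general $\sigma$ put $D(x,u)=\alpha^{-1}\|x^0-x\|^2+\sigma^{-1}\|u^0-u\|^2$. Given $(K,\ell,\lambda)$, let $R_{gf}$ and $R_{fg}$ be the smallest constants for which \eqref{eq:rate} holds for all dimensions, data and starting points. They equal $+\infty$ if no constant works. As in \cite{NSJM}, the \emph{comparison point} $(x,u)$ is arbitrary and need not be a saddle point.

\paragraph{Normal form.}
The substitution $x=\sqrt\alpha\,x'$, $u=\sqrt\sigma\,u'$ preserves $\cL$ and $D$. It reduces both iterations to the case where $\alpha=\sigma=1$, $\|A\|\le1$ and $h$ is $\ell$-smooth. Next, given a comparison point $(x,u)$, replace $f,g^*,h$ by
\begin{align*}
\xi&\mapsto f(x+\xi)-f(x)+\ip{\nabla h(x)+A^Tu}{\xi},\\
\eta&\mapsto g^*(u+\eta)-g^*(u)-\ip{Ax}{\eta},\\
\xi&\mapsto h(x+\xi)-h(x)-\ip{\nabla h(x)}{\xi}.
\end{align*}
The new Lagrangian is $\cL(x+\xi,u+\eta)-\cL(x,u)$. The new run from $(x^0-x,u^0-u)$ is the old one with $x$ subtracted from $x^k,w^k$ and $u$ subtracted from $u^k,s^k$. From $y^k$ one subtracts $x+A^Tu$ in \eqref{eq:gf} and $x-\nabla h(x)-A^Tu$ in \eqref{eq:fg}.

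We may therefore work in the \emph{normal form}
\[
\alpha=\sigma=1,\qquad (x,u)=(0,0),\qquad f(0)=g^*(0)=h(0)=0,\qquad\nabla h(0)=0.
\]
The gap and the initial distance then become
\[
G=f(\bar x)+h(\bar x)+g^*(\bar u),\qquad D=\|x^0\|^2+\|u^0\|^2.
\]

All our examples have $A=\Id$, so after rescaling they are examples for DYS itself with any $\alpha>0$. One may also require the examples of Sections~\ref{sec:dys} and~\ref{sec:sharp} to have a saddle point. To arrange this, restrict $f$ and $g^*$ to closed balls containing the iterates and the comparison point. The run and the gap do not change, and the minimax theorem on compact convex sets applies.

\section{Convergence analysis of two variants of relaxed DYS}\label{sec:dys}

\subsection{An equality for both variants}

As in \cite{NSJM}, we derive the rates from an equality whose remainder terms have known signs. The larger parameter range comes from treating the means and the variances of the iterates separately.

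Work in normal form. Let $B=(\Id-AA^T)^{1/2}$, a device from \cite{OV}, and define
\[
v^k=\frac{y^{k-1}-y^k}{\lambda},\qquad r^k=B(s^{k-1}-u^k),\qquad V^k=(v^k,r^k),\qquad Y^k=(y^k,Bs^k).
\]
Then $Y^k=Y^{k-1}-\lambda V^k$. Let $a^k\in\partial f(x^k)$ and $p^k\in\partial g^*(u^k)$ be the subgradients given by the proximal steps, that is, input minus output. Let $q^k=w^k$ in \eqref{eq:gf} and $q^k=x^k$ in \eqref{eq:fg}. Put $b^k=\nabla h(q^k)$ and $\hat b=\nabla h(\bar x)$. The remainder terms are
\begin{align*}
\cI&=\E\big[\ip{a^k}{x^k}-f(x^k)\big]+\E\big[\ip{p^k}{u^k}-g^*(u^k)\big],\\
\cJ&=\E f(x^k)-f(\bar x)+\E g^*(u^k)-g^*(\bar u),
\end{align*}
and, when $\ell>0$,
\begin{align*}
\cI_h&=\E\big[h(q^k)-h(\bar x)-\ip{\hat b}{q^k-\bar x}-\tfrac1{2\ell}\|b^k-\hat b\|^2\big],\\
\cJ_h&=\E\varphi_\ell(b^k)-\varphi_\ell(\bar b),\\
\cS&=\big(1-\tfrac\lambda2-\tfrac\ell4\big)\Var(v)+\big(1-\tfrac\lambda2\big)\Var(r)+\tfrac1\ell\Var\big(b-\tfrac\ell2v\big).
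\end{align*}
Each bracket in $\cI$ is nonnegative by the subgradient inequality, and each bracket in $\cI_h$ by \eqref{eq:smooth}. Jensen's inequality gives $\cJ,\cJ_h\ge0$. Finally, $\cS\ge0$ when $\lambda\le2-\ell/2$.

\begin{proposition}\label{prop:eq}
For either variant in normal form, and all $\lambda>0$ and $K\ge1$,
\begin{equation}\label{eq:id1}
G+\cI+\cJ=\ip{\bar V}{Y^0}-\tfrac N2\|\bar V\|^2-\big(1-\tfrac\lambda2\big)\Var(V)+\E\ip{v^k}{b^k}+h(\bar x)-\E\ip{b^k}{q^k}.
\end{equation}
If $\ell>0$ and $\Sigma:=\cI+\cJ+\cI_h+\cJ_h+\cS$, then
\begin{equation}\label{eq:id2}
G+\Sigma=\ip{\bar V}{Y^0}-\tfrac N2\|\bar V\|^2+\ip{\bar v}{\bar b}-h^*(\bar b)-\ip{\hat b}{\bar q-\bar x}-\tfrac1{2\ell}\|\bar b-\hat b\|^2.
\end{equation}
\end{proposition}

\begin{proof}
In both variants the updates give
\begin{equation}\label{eq:opt}
p^k=Aw^k+Br^k,\qquad a^k+b^k+A^Tu^k=v^k.
\end{equation}
Since $Bu^k=Bs^{k-1}-r^k$, it follows that
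\[
\ip{a^k+b^k}{x^k}+\ip{p^k}{u^k}=\ip{v^k}{x^k}+\ip{A^Tu^k}{w^k-x^k}+\ip{r^k}{Bs^{k-1}-r^k}.
\]
In \eqref{eq:gf} we have $w^k-x^k=v^k$, $x^k+A^Tu^k=y^{k-1}-v^k$ and $q^k=x^k+v^k$. In \eqref{eq:fg} we have $w^k-x^k=-v^k$, $x^k-A^Tu^k=y^{k-1}-v^k+b^k$ and $q^k=x^k$. Both cases yield
\begin{equation}\label{eq:step}
\ip{a^k}{x^k}+\ip{p^k}{u^k}=\ip{V^k}{Y^{k-1}-V^k}+\ip{v^k}{b^k}-\ip{b^k}{q^k}.
\end{equation}
From $Y^{k-1}=Y^0-\lambda\sum_{j<k}V^j$ and $\E\|V^k\|^2=\|\bar V\|^2+\Var(V)$ we get
\[
\E\ip{V^k}{Y^{k-1}}=\ip{\bar V}{Y^0}-\tfrac\lambda2\big((K-1)\|\bar V\|^2-\Var(V)\big).
\]
By definition, $G+\cI+\cJ=\E\ip{a^k}{x^k}+\E\ip{p^k}{u^k}+h(\bar x)$. Averaging \eqref{eq:step} therefore proves \eqref{eq:id1}.

Next, $\ip{b^k}{q^k}-h(q^k)=h^*(b^k)$ and $\E h^*(b^k)=h^*(\bar b)+\frac1{2\ell}\Var(b)+\cJ_h$. Together with the definition of $\cI_h$, this gives
\[
h(\bar x)-\E\ip{b^k}{q^k}=-h^*(\bar b)-\ip{\hat b}{\bar q-\bar x}-\tfrac1{2\ell}\|\bar b-\hat b\|^2-\tfrac1\ell\Var(b)-\cI_h-\cJ_h.
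\]
Moreover,
\[
\E\ip{v^k}{b^k}-\tfrac1\ell\Var(b)=\ip{\bar v}{\bar b}+\tfrac\ell4\Var(v)-\tfrac1\ell\Var\big(b-\tfrac\ell2v\big).
\]
Inserting both into \eqref{eq:id1} proves \eqref{eq:id2}.
\end{proof}

\subsection{DYS-$gf$: worst-case rate and its tightness}

\begin{theorem}[Convergence of DYS-$gf$]\label{thm:gf}
If $0<\lambda\le2-\ell/2$ and $\ell<N$, then \eqref{eq:gf} satisfies
\begin{equation}\label{eq:gfbound}
\cL(\bar x,u)-\cL(x,\bar u)\le\frac{D(x,u)}{N-\ell}\qquad\text{for all }x\in\dom f,\ u\in\dom g^*.
\end{equation}
\end{theorem}

\begin{proof}
In normal form, $\|Y^0\|^2=D+2\ip{Ax^0}{u^0}\le2D$. If $\ell=0$, then $h=0$ and \eqref{eq:id1} gives $G\le\|Y^0\|^2/(2N)$. If $\ell>0$, insert $\bar q-\bar x=\bar v$ in \eqref{eq:id2} and complete squares:
\begin{equation}\label{eq:gfsq}
\frac{\|Y^0\|^2}{2(N-\ell)}-G=\Sigma+\frac{N-\ell}2\Big\|\bar V-\frac{Y^0}{N-\ell}\Big\|^2+\frac\ell2\|\bar r\|^2+\frac{\|\bar b-\hat b-\ell\bar v\|^2}{2\ell}+h^*(\bar b).
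\end{equation}
Every term on the right is nonnegative, the last because $h^*(\bar b)\ge\|\bar b\|^2/(2\ell)$.
\end{proof}

The worst-case examples in \cite{NSJM} make all remainder terms vanish. Here this is in general impossible.

\begin{proposition}\label{prop:non}
Let $K\ge2$, $0<\ell<N$ and $0<\lambda<2-\ell/2$. Then \eqref{eq:gfbound} is strict whenever $D(x,u)>0$.
\end{proposition}

\begin{proof}
Suppose equality holds in normal form. Then $\|Y^0\|^2=2D>0$, and every term on the right of \eqref{eq:gfsq} vanishes. Using $\cS=0$, we obtain a vector $v\ne0$ with
\[
v^k=v,\qquad r^k=0,\qquad b^k=0\quad\text{for all }k,\qquad\hat b=-\ell v.
\]
Each $w^k$ minimizes $h$, so $h(w^k)=0$. Hence $\cI_h=0$ shows that $\ip v{w^k}$ does not depend on $k$. The vector $y^{k-1}-y^{j-1}$ is parallel to $v$, and $p^k=Aw^k$. Monotonicity of $\partial g^*$ thus gives
\[
\|w^k-w^j\|^2=\ip{w^k-w^j}{y^{k-1}-y^{j-1}}-\ip{p^k-p^j}{u^k-u^j}\le0.
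\]
So $w^k$ and $x^k=w^k-v$ are constant. By \eqref{eq:opt}, $a^2-a^1=A^T(u^1-u^2)=y^0-y^1=\lambda v$. Since $\cI=0$, we have $\ip{a^1}{\bar x}=f(\bar x)=\ip{a^2}{\bar x}$, and therefore $\ip{\hat b}{\bar x}=0$. But adding the two inequalities \eqref{eq:smooth} for the points $0$ and $\bar x$ gives $\ip{\hat b}{\bar x}\ge\|\hat b\|^2/\ell>0$, a contradiction.
\end{proof}

The constant is nevertheless optimal. It is approached when the iterates lie far from the comparison point, in a direction orthogonal to their motion.

\begin{theorem}[Worst-case family for DYS-$gf$]\label{thm:gflow}
Let $K\ge1$, $\lambda>0$, $M\ge0$, and suppose that $\ell_M:=\ell M^2/(1+M^2)<N$. There is an instance in $\R^2$ with $D>0$ and $G=D/(N-\ell_M)$. Consequently $R_{gf}\ge1/(N-\ell)$ if $\ell<N$, and $R_{gf}=+\infty$ otherwise.
\end{theorem}

\begin{proof}
Let $t=N-\ell_M$, $x^0=u^0=(t/2,0)$, and
\[
f(\xi)=M\xi_2+\delta_{\{0\}}(\xi_1),\qquad g^*(\eta)=\eta_1+M\eta_2,\qquad h(\xi)=\frac{\ell\,(M\xi_1-\xi_2)^2}{2(1+M^2)}.
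\]
Then $h$ is $\ell$-smooth, $\nabla h(1,M)=0$, and $\prox_f(z)=(0,z_2-M)$. By induction,
\[
y^{k-1}=(t-\lambda(k-1),0),\qquad w^k=(1,M),\qquad x^k=(0,M),\qquad u^k=y^{k-1}-(1,M).
\]
Hence $\bar u=(t-N/2,-M)$ and
\[
G=M^2+\frac{\ell_M}2+\Big(t-\frac N2-M^2\Big)=\frac t2,\qquad D=\frac{t^2}2.
\]
For the last claim, note that $\ell_M$ takes every value in $[0,\ell)$ when $\ell>0$, and equals $\ell$ when $\ell=0$.
\end{proof}

For $\lambda=\ell=1$, these results give $R_{gf}=1/K$, as conjectured in \cite{NSJM}, and show that no instance attains this value when $K\ge2$.

\subsection{DYS-$fg$: worst-case rate and its tightness}

For $0\le\kappa<N$ define
\begin{equation}\label{eq:psi}
\psi(\kappa)=\frac{1+(1-\kappa)^2}{2(N-\kappa)}=\frac1N+\frac{\kappa\,(\kappa-2+2/N)}{2(N-\kappa)}.
\end{equation}
The maximum in \eqref{eq:main} thus equals $1/N$ for $\ell\le2-2/N$, and $\psi(\ell)$ for larger $\ell$.

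\begin{theorem}[Convergence of DYS-$fg$]\label{thm:fg}
If $0<\lambda\le2-\ell/2$ and $\ell<N$, then \eqref{eq:fg} satisfies
\[
\cL(\bar x,u)-\cL(x,\bar u)\le\max\{1/N,\psi(\ell)\}\,D(x,u)\qquad\text{for all }x\in\dom f,\ u\in\dom g^*.
\]
\end{theorem}

\begin{proof}
Work in normal form. Since $\bar q=\bar x$, equality \eqref{eq:id2} (or \eqref{eq:id1} if $\ell=0$) gives
\begin{equation}\label{eq:fg0}
G\le\ip{\bar V}{Y^0}-\tfrac N2\|\bar V\|^2+\ip{\bar v}{\bar b}-h^*(\bar b).
\end{equation}
Set
\[
\kappa=\max\{\ell,2-2/N\}\in[1,N),\qquad\mu=\kappa-1,\qquad\tau=\psi(\kappa),\qquad\theta=\frac{2\tau}{2\tau+\mu}\in(0,1].
\]
By \eqref{eq:psi}, $\tau$ is the claimed constant, and
\begin{equation}\label{eq:tau}
2\tau\ge\frac2N\ge2-\kappa,\qquad\frac N2-\frac1{4\tau}=\frac\kappa2+\frac{\mu^2}{4\tau}.
\end{equation}

The function $h$ is $\kappa$-smooth. Let $b^0=\nabla h(x^0)$ and $e=x^0-b^0/\kappa$, so that $e\in\partial\varphi_\kappa(b^0)$. Since $\varphi_\kappa\ge0$, the value $\varphi_\kappa(\bar b)$ is at least $0$ and at least $\ip e{\bar b-b^0}$. Hence
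\begin{equation}\label{eq:hstar}
h^*(\bar b)\ge\tfrac1{2\kappa}\|\bar b\|^2+\theta\ip e{\bar b-b^0}.
\end{equation}
Next, $Y^0=(x^0-b^0,0)+(-A^Tu^0,Bu^0)$, and the second summand has norm $\|u^0\|$. So
\begin{equation}\label{eq:young}
\ip{\bar V}{Y^0}\le\ip{\bar v}{x^0-b^0}+\tau\|u^0\|^2+\tfrac1{4\tau}\|\bar V\|^2.
\end{equation}
Insert \eqref{eq:tau}--\eqref{eq:young} into \eqref{eq:fg0}, and use $\|\bar V\|\ge\|\bar v\|$ and $b^0=\kappa(x^0-e)$:
\begin{align*}
G-\tau D\le{}&\ip{\bar v}{\kappa e-\mu x^0}-\Big(\frac\kappa2+\frac{\mu^2}{4\tau}\Big)\|\bar v\|^2-\tau\|x^0\|^2+\kappa\theta\ip e{x^0-e}\\
&+\ip{\bar v-\theta e}{\bar b}-\frac1{2\kappa}\|\bar b\|^2.
\end{align*}
The second line is at most $\frac\kappa2\|\bar v-\theta e\|^2$. Put $z=x^0+\frac\mu{2\tau}\bar v$, so that $\theta z=\theta x^0+(1-\theta)\bar v$. Then
\[
G-\tau D\le-\tau\|z\|^2+\kappa\theta\ip ez-\kappa\theta\Big(1-\frac\theta2\Big)\|e\|^2
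\le\frac{\kappa\theta^2}{4\tau}(2-\kappa-2\tau)\|e\|^2,
\]
where the last step maximizes over $z$ and uses $4\tau/\theta=4\tau+2\mu$. The right-hand side is nonpositive by \eqref{eq:tau}.
\end{proof}

The matching example uses a one-sided version of the Huber function, the familiar worst case of gradient descent \cite{DT}.

\begin{theorem}[Worst-case example for DYS-$fg$]\label{thm:fglow}
Let $K\ge1$ and $\lambda>0$. If $\ell<N$, there is an instance in $\R$ with $D>0$ and $G=\max\{1/N,\psi(\ell)\}D$. If $\ell\ge N$, then $R_{fg}=+\infty$.
\end{theorem}

\begin{proof}
Take $\kappa\le\ell$ with $\kappa\in\{0\}\cup[1,N)$, and let
\[
f(\xi)=(1-\kappa)\xi,\qquad g=0,\qquad
h(\xi)=\begin{cases}\kappa\xi^2/2,&\xi\le1,\\ \kappa(\xi-\frac12),&\xi\ge1.\end{cases}
\]
Start from
\begin{equation}\label{eq:start}
x^0=(1-\kappa)t,\qquad u^0=-t,\qquad\text{where }t=\frac{N-\kappa}{1+(1-\kappa)^2}.
\end{equation}
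Either $\kappa=0$ or $x^0\le0$, so $h'(x^0)=\kappa x^0$ and $y^0=N-\kappa$. Induction gives, for $1\le k\le K$,
\[
x^k=1+\lambda(K-k)\ge1,\qquad b^k=\kappa,\qquad u^k=0,\qquad v^k=1.
\]
Thus $\bar x=N/2$, $G=(N-\kappa)/2$ and $D=(N-\kappa)t$, so $G/D=\psi(\kappa)$. Choose $\kappa=0$ if $\ell\le2-2/N$, and $\kappa=\ell$ if $2-2/N<\ell<N$. If $\ell\ge N$, let $\kappa\uparrow N$.
\end{proof}

Theorems~\ref{thm:gf}, \ref{thm:gflow}, \ref{thm:fg} and~\ref{thm:fglow} together prove \eqref{eq:main}.

\subsection{Discussion: comparison between the two variants}

Without relaxation, DYS-$fg$ keeps the DRS rate $1/(K+1)$ exactly for $\alpha L\le2K/(K+1)$. Whenever the rates \eqref{eq:main} apply and are finite, DYS-$fg$ is faster for $0<\ell<2$, the variants tie for $\ell\in\{0,2\}$, and DYS-$gf$ is faster for $2<\ell<4$. The advantage of swapping found in \cite{NSJM} therefore reverses at $\alpha=2/L$.

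The difference comes entirely from how $Y^0$ is formed from $(x^0,u^0)$. Indeed, \eqref{eq:gfsq} and \eqref{eq:fg0}, with $\varphi_\ell\ge0$, give the same bound $G\le\|Y^0\|^2/(2(N-\ell))$ for both variants. For DYS-$gf$ this bound is tight by Theorem~\ref{thm:gflow}. For DYS-$fg$ it is attained by the functions of Theorem~\ref{thm:fglow} with $\kappa=\ell$, started at $(x^0,u^0)=(0,\ell-N)$.

\section{Sharpness of the parameter region}\label{sec:sharp}

In this section $A=\Id$, so $B=0$ and $p^k=w^k$. We first turn the idea behind Theorem~\ref{thm:gflow} into a general tool: one extra dimension removes the remainder $\cI$.

\begin{proposition}\label{prop:lift}
Consider an instance of either variant in normal form in $\R^n$, in which $f$ and $g^*$ are maxima of finitely many affine functions. There are instances in $\R^{n+1}$, with the same $\ell$ and $D$, whose gaps converge to $G+\cI$.
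\end{proposition}

\begin{proof}
Write $f(\xi)=\max_i\{\ip{c_i}\xi+\beta_i\}$ and $g^*(\eta)=\max_j\{\ip{d_j}\eta+\gamma_j\}$. Upper signs refer to \eqref{eq:gf} and lower signs to \eqref{eq:fg}. For $\varepsilon\ge0$, take the smooth function $(\xi,t)\mapsto h(\xi)$ and
\[
f_\varepsilon(\xi,t)=\max_i\{\ip{c_i}\xi+\beta_i(1+\varepsilon t)\},\qquad
g_\varepsilon^*(\eta,t)=\max_j\{\ip{d_j}\eta+\gamma_j(1\mp\varepsilon t)\}.
\]
For $\varepsilon>0$, start from $(x^0,-1/\varepsilon)$, $(u^0,\pm1/\varepsilon)$, and compare with $(0,-1/\varepsilon)$, $(0,\pm1/\varepsilon)$. The initial distance is $D$. The initial state, which determines the run, is $(y^0,0)$ for every $\varepsilon$.

As $\varepsilon\to0$, the functions $f_\varepsilon,g_\varepsilon^*$ converge locally uniformly to $f_0,g_0^*$ with bounded Lipschitz constants. Their proximal maps therefore converge pointwise. These maps are nonexpansive, so the first $K$ iterates converge to $(x^k,0)$, $(u^k,0)$, $(w^k,0)$ and $(y^k,0)$.

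Now put the lifted instance in normal form and apply \eqref{eq:id1}. Its two nonsmooth functions become positively homogeneous, so $\cI_\varepsilon=0$. Jensen gaps are unaffected by translations and affine terms, so $\cJ_\varepsilon\to\cJ$. The normalization leaves $y^k$ unchanged and shifts $x^k,q^k$ only in the last coordinate, on which the smooth function does not depend. Hence the right-hand side of \eqref{eq:id1} converges to that of the original instance, which is $G+\cI+\cJ$. It follows that $G_\varepsilon\to G+\cI$.
\end{proof}

We apply this to runs whose first step differs from all later steps.

\begin{proposition}\label{prop:two}
Let $K\ge2$, $\lambda>0$, and $h(\xi)=\frac12\ip\xi{H\xi}$ with $H$ symmetric and $0\preceq H\preceq\ell\,\Id$. Let $e$ be a unit vector with $He=\kappa e$. Suppose that $d$ and $v:=e-d/K$ satisfy
\begin{equation}\label{eq:cond}
\ip dv\ge0,\qquad2\lambda\ip d{d+v}\ge\max\big\{\|d\|^2,\ 3\|d\|^2-\ip d{Hd}\big\}.
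\end{equation}
For either variant and any $(x^0,u^0)$, there are $f$ and $g^*$ as in Proposition~\ref{prop:lift} such that
\begin{equation}\label{eq:two}
G+\cI=\ip e{y^0}-\frac{N-\kappa}2+\frac{K-1}{2K^2}\Big((\lambda-2)\|d\|^2+\frac12\ip d{Hd}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We prescribe a run and then interpolate it. Put
\[
v^1=v+d,\qquad q^1=q+d/2,\qquad v^k=v,\quad q^k=q\quad(k\ge2).
\]
Then $\bar v=e$. Choose $q$ so that $\bar q=0$ for \eqref{eq:gf} and $\bar q=e$ for \eqref{eq:fg}. Define
\[
y^k=y^{k-1}-\lambda v^k,\qquad c^k=y^{k-1}-q^k,\qquad\tilde q^k=q^k-v^k,\qquad\tilde c^k=2q^k-y^{k-1}-Hq^k-\tilde q^k.
\]
For $k\ge2$ we have $y^0-y^{k-1}=\lambda(d+(k-1)v)$, so \eqref{eq:cond} gives
\begin{align*}
4\ip{q^1-q^k}{c^1-c^k}&=2\lambda\ip d{d+(k-1)v}-\|d\|^2\ge0,\\
4\ip{\tilde q^1-\tilde q^k}{\tilde c^1-\tilde c^k}&=2\lambda\ip d{d+(k-1)v}-3\|d\|^2+\ip d{Hd}\ge0.
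\end{align*}
Let $(w^k,u^k,x^k,a^k)$ be $(q^k,c^k,\tilde q^k,\tilde c^k)$ for \eqref{eq:gf}, and $(\tilde q^k,\tilde c^k,q^k,c^k)$ for \eqref{eq:fg}. In both cases, for $k\ge2$,
\begin{equation}\label{eq:mono}
x^k=x^2,\qquad w^k=w^2,\qquad\ip{x^1-x^2}{a^1-a^k}\ge0,\qquad\ip{w^1-w^2}{u^1-u^k}\ge0.
\end{equation}
Let $j\ge2$ maximize $\ip{a^j}{x^1-x^2}$. Up to constants chosen so that $f(0)=g^*(0)=0$, define
\begin{align*}
f(\xi)&=\max\Big\{\max_{k\ge2}\ip{a^k}{\xi-x^2},\ \ip{a^j}{x^1-x^2}+\ip{a^1}{\xi-x^1}\Big\},\\
g^*(\eta)&=\ip{w^2}\eta+\max\{0,\ip{w^1-w^2}{\eta-u^1}\}.
\end{align*}
By \eqref{eq:mono}, $a^k\in\partial f(x^k)$ and $w^k\in\partial g^*(u^k)$ for all $k$, so the algorithm generates the prescribed run. Moreover, $a^j$ is a subgradient of $f$ at every $x^k$, and $w^2$ is a subgradient of $g^*$ at every $u^k$. Hence $\cJ=0$.

With $\nu=(K-1)/K^2$, we have
\begin{gather*}
\Var(v)=\nu\|d\|^2,\qquad\E\ip{v^k}{b^k}=\ip e{H\bar q}+\tfrac\nu2\ip d{Hd},\\
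\E\ip{b^k}{q^k}=\ip{\bar q}{H\bar q}+\tfrac\nu4\ip d{Hd}.
\end{gather*}
In both variants $\ip e{H\bar q}=\ip{\bar q}{H\bar q}$ and $\bar x\in\{e,-e\}$, so $h(\bar x)=\kappa/2$. Substitution in \eqref{eq:id1} gives \eqref{eq:two}.
\end{proof}

\begin{theorem}[Failure outside the region]\label{thm:sharp}
Let $K\ge2$, $\lambda>\max\{0,2-\ell/2\}$ and $\ell<N$. Then
\[
R_{gf}>\frac1{N-\ell},\qquad R_{fg}>\max\{1/N,\psi(\ell)\}.
\]
\end{theorem}

\begin{proof}
In $\R^2$ take $H=\operatorname{diag}(\kappa,\ell)$ with $\kappa\in\{0,\ell\}$. Let $e=(1,0)$ and $d=(C\rho^2,\rho)$, where $C=1+2/\lambda$. For small $\rho>0$,
\[
\ip dv=(C-1/K)\rho^2+O(\rho^4)\ge0,\qquad2\lambda\ip d{d+v}\ge2\lambda C\rho^2\ge4\rho^2\ge3\|d\|^2,
\]
so \eqref{eq:cond} holds. The last parenthesis in \eqref{eq:two} equals $(\lambda-2+\ell/2)\rho^2+O(\rho^4)$, which is positive for small $\rho$. Thus $G+\cI>(N-\kappa)/2$ whenever $y^0=(N-\kappa)e$.

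For \eqref{eq:gf}, take $\kappa=\ell$ and $x^0=u^0=(N-\ell)e/2$. Then $(G+\cI)/D>1/(N-\ell)$. For \eqref{eq:fg}, take the starting point \eqref{eq:start} multiplied by $e$. Then $y^0=(N-\kappa)e$ and $(G+\cI)/D>\psi(\kappa)$ for both values of $\kappa$. Proposition~\ref{prop:lift} completes the proof.
\end{proof}

\begin{corollary}[Optimal relaxation]
If $\ell\le3$ and $\ell(K+1)<4K$, then
\[
\min_{\lambda>0}R_{gf}=\frac2{4K-\ell(K+1)},
\]
and the minimum is attained at $\lambda_\star=2-\ell/2$.
\end{corollary}

\begin{proof}
Let $N_\star=\lambda_\star(K-1)+2$, so that the claimed value is $1/(N_\star-\ell)$. Formula \eqref{eq:main} covers $\lambda\le\lambda_\star$, and $\lambda$ plays no role if $K=1$. Otherwise apply Proposition~\ref{prop:two} in $\R$ with $H=\ell$, $e=1$, $d=K$ and $v=0$. Condition \eqref{eq:cond} holds because $2\lambda\ge4-\ell\ge\max\{1,3-\ell\}$, and \eqref{eq:two} becomes $G+\cI=y^0-(N_\star-\ell)/2$. Taking $x^0=u^0=(N_\star-\ell)/2$ and applying Proposition~\ref{prop:lift} gives $R_{gf}\ge1/(N_\star-\ell)$.
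\end{proof}

At $\alpha=1/L$, for example, the relaxation $\lambda=3/2$ lowers the rate from $1/K$ to $2/(3K-1)$.

\section{An optimal method for two operators}\label{sec:opt}

Let $h=0$, $A=\Id$ and $\sigma=1/\alpha$. The choice $\lambda=2$ is Peaceman--Rachford splitting, whose ergodic convergence is known \cite{CSYZZ,DY2}. By \eqref{eq:main} its exact rate is $1/(2K)$. Changing its first reflection and two averaging weights gains almost another factor of two.

\subsection{The method and its rate}

Set $y^0=x^0+\alpha u^0$ and $z^0=x^0-\alpha u^0$. For $k=1,\dots,K$, compute
\begin{equation}\label{eq:opr}
\begin{aligned}
w^k&=\prox_{\alpha g}(y^{k-1}),\qquad u^k=(y^{k-1}-w^k)/\alpha,\\
z^k&=\begin{cases}\frac12(z^0+w^1-\alpha u^1),&k=1,\\ w^k-\alpha u^k,&k\ge2,\end{cases}\\
x^k&=\prox_{\alpha f}(z^k),\qquad y^k=2x^k-z^k.
\end{aligned}
\end{equation}
With the weights $\omega=(2,\dots,2,1)$ and $\omega'=(1,2,\dots,2)$ in $\R^K$, return
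\[
\hat x=\frac1{2K-1}\sum_{k=1}^K\omega_kx^k,\qquad\hat u=\frac1{2K-1}\sum_{k=1}^K\omega'_ku^k.
\]

\begin{theorem}[Convergence of \eqref{eq:opr}]\label{thm:opr}
For all CCP $f$ and $g$, all $\alpha>0$ and all $K\ge1$,
\[
\cL(\hat x,u)-\cL(x,\hat u)\le\frac{D(x,u)}{4K-2}\qquad\text{for all }x\in\dom f,\ u\in\dom g^*.
\]
\end{theorem}

\begin{proof}
The reduction of Section~\ref{sec:measure} applies, with $y^k$ shifted by $x+u$ and $z^k$ by $x-u$. In normal form, $a^k:=z^k-x^k\in\partial f(x^k)$ and $w^k\in\partial g^*(u^k)$. Convexity gives
\[
(2K-1)\big(f(\hat x)+g^*(\hat u)\big)\le T:=\sum_{k=1}^K\big(\omega_k\ip{a^k}{x^k}+\omega'_k\ip{w^k}{u^k}\big).
\]
We have $4\ip{a^k}{x^k}=\|z^k\|^2-\|y^k\|^2$ and $4\ip{w^k}{u^k}=\|y^{k-1}\|^2-\|w^k-u^k\|^2$. Also $w^1-u^1=2z^1-z^0$, and $w^k-u^k=z^k$ for $k\ge2$. The sum telescopes:
\begin{align*}
4T&=\|y^0\|^2-\|2z^1-z^0\|^2+2\|z^1\|^2-\|z^K\|^2-\|y^K\|^2\\
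&=\|y^0\|^2+\|z^0\|^2-2\|z^1-z^0\|^2-\|z^K\|^2-\|y^K\|^2.
\end{align*}
Since $\|y^0\|^2+\|z^0\|^2=2D$, we conclude that $T\le D/2$.
\end{proof}

\subsection{A matching lower bound}

A \emph{deterministic proximal method} is given $\alpha$ and $(x^0,u^0)$. For $i=1,\dots,2K$ it chooses $F_i\in\{f,g\}$, $\gamma_i>0$ and $t^i\in\R^n$ as arbitrary functions of the earlier answers, and it receives $\prox_{\gamma_iF_i}(t^i)$. It then returns a pair $(\hat x,\hat u)$. By the Moreau identity, this also covers proximal evaluations of $f^*$ and $g^*$.

The proof below uses a chain construction and a resisting oracle \cite{NY}. Woodworth and Srebro \cite{WS} used these tools to obtain lower bounds of optimal order for proximal oracles. Park and Ryu \cite{PR} used them to obtain exact bounds on fixed-point residuals.

\begin{theorem}[Optimality of \eqref{eq:opr}]
Let $n\ge4K+2$, $\varepsilon>0$ and $x^0=u^0=0$. For every deterministic proximal method there are CCP functions $f,g$ on $\R^n$, whose Lagrangian has a saddle point, and $(x,u)\in\dom f\times\dom g^*$ such that
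\[
\cL(\hat x,u)-\cL(x,\hat u)\ge1,\qquad D(x,u)=4K-2+\varepsilon^2.
\]
\end{theorem}

\begin{proof}
By rescaling, assume $\alpha=1$.

\emph{An instance in $\R^{2K}$.} Define the subspaces
\begin{align*}
\mathcal V&=\{\xi:\ \xi_{2j-1}=\xi_{2j}\ (1\le j<K),\ \ \xi_{2K}=\varepsilon\xi_{2K-1}\},\\
\mathcal U&=\{\eta:\ \eta_{2j}+\eta_{2j+1}=0\ (1\le j<K),\ \ \eta_{2K}=0\},
\end{align*}
and the functions $\Phi=\delta_{\mathcal V}$ and $\Psi(\eta)=\eta_1+\delta_{\mathcal U}(\eta)$. Let $c=(1,\dots,1,\varepsilon)\in\mathcal V$. Let $d\in\mathcal U$ have entries $d_i=(-1)^i$ for $i<2K$ and $d_{2K}=0$. Then $\|c\|^2+\|d\|^2=4K-2+\varepsilon^2$, and
\[
\ip c\eta=\eta_1\quad(\eta\in\mathcal U),\qquad\ip d\xi=-\xi_{2K}/\varepsilon\quad(\xi\in\mathcal V).
\]
The method chooses which function to call first before receiving any answer, so the instance may depend on that choice. Write $\cL_0$ for the Lagrangian of the pair $f_0,g_0$ defined as follows.
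\begin{itemize}
\item If $f$ is called first, take $f_0=\Phi$, $g_0^*=\Psi$ and $(\tilde x,\tilde u)=(c,d)$. Then $\cL_0(\xi,\tilde u)\ge1$ if $\xi_{2K}=0$, and $\cL_0(\tilde x,\eta)\le0$ for all $\eta$. A saddle point is $(c,0)$.
\item If $g$ is called first, take $f_0=\Psi$, $g_0^*=\Phi$ and $(\tilde x,\tilde u)=(d,-c)$. Then $\cL_0(\xi,\tilde u)\ge0$ for all $\xi$, and $\cL_0(\tilde x,\eta)\le-1$ if $\eta_{2K}=0$. A saddle point is $(0,-c)$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:hard}
\cL_0(\xi,\tilde u)-\cL_0(\tilde x,\eta)\ge1\qquad\text{whenever }\xi_{2K}=\eta_{2K}=0.
\end{equation}

Let $E_i$ be the span of the first $i$ coordinate vectors, with $E_0=\{0\}$. The projections $P_{\mathcal V}$ and $P_{\mathcal U}$ are block diagonal with blocks of size at most two. Hence $\prox_{\gamma\Phi}=P_{\mathcal V}$ and $\prox_{\gamma\Psi}(t)=P_{\mathcal U}(t-\gamma e_1)$ map $E_i$ into $E_{i+1}$. By the Moreau identity, so do all proximal maps of $f_0$ and $g_0$. The function called first is $\Phi$ or $\Phi^*$, and its proximal maps fix the origin.

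\emph{The resisting oracle.} Let $Q\in\R^{n\times2K}$ have orthonormal columns $Q_1,\dots,Q_{2K}$, and put $f=f_0\circ Q^T$ and $g=g_0\circ Q^T$. For $F=F_0\circ Q^T$,
\[
\prox_{\gamma F}(t)=t+Q\big(\prox_{\gamma F_0}(Q^Tt)-Q^Tt\big).
\]
We choose the columns during the run. After query $i\ge2$ is posed, take $Q_{i-1}$ orthogonal to $t^1,\dots,t^i$ and to the earlier columns. At the end, take $Q_{2K}$ orthogonal to all queries, to $\hat x$ and $\hat u$, and to the earlier columns. Each choice imposes at most $4K+1<n$ linear conditions.

With these choices $Q^Tt^1=0$, so the first answer is $t^1$. For $i\ge2$ we have $Q^Tt^i\in E_{i-2}$, so answer $i$ depends only on $Q_1,\dots,Q_{i-1}$. The construction is therefore consistent with the final $f$ and $g$.

Finally, $g^*=g_0^*\circ Q^T+\delta_{\operatorname{range}Q}$, so $Q$ maps saddle points of $\cL_0$ to saddle points of $\cL$. With $(x,u)=(Q\tilde x,Q\tilde u)$, inequality \eqref{eq:hard} gives
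\[
\cL(\hat x,u)-\cL(x,\hat u)\ge\cL_0(Q^T\hat x,\tilde u)-\cL_0(\tilde x,Q^T\hat u)\ge1.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

The formulas \eqref{eq:main} give the exact ergodic rates of both DYS variants, and of PDDY and PD3O, on the sharp region $\lambda\le2-\alpha L/2$. They settle the conjecture of \cite{NSJM} and show that the better update order changes at $\alpha=2/L$. Without a smooth term, $1/(4K-2)$ is the best dimension-free rate of any deterministic method with $2K$ proximal evaluations.

We have not determined the exact rates outside this region, under the restriction $\alpha\sigma\|A\|^2\le c$ for a fixed $c<1$, or when the comparison point must be a saddle point. An exactly optimal method for three operators also remains to be found.

\end{document}
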